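\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Decoy Facilities Reduce the Total-Cost Distortion of\\ Euclidean Facility Assignment from $3$ to $\sqrt2+\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the assignment of agents to $m$ facilities when the facility positions are known and the agents give only ordinal information. Anshelevich and Zhu showed that a $\beta$-approximation algorithm for known distances then yields distortion $1+2\beta$, and that distortion below $3$ is impossible in general. We ask what changes if the ballot may also list \emph{decoys}, that is, sites which will never be opened. When agents and facilities lie in Euclidean space $\R^d$ and the objective is total distance plus nonnegative facility costs, we improve $1+2\beta$ to $(1+\eps)\sqrt{1+\beta^2}$. If agents rank the ballot, $O(\frac m\eps\log\frac1\eps)$ decoys suffice. If each agent names only its top choice, then for fixed $\beta$ it suffices to use $m^{O(1)}\log\frac1\eps$ decoys. Neither bound depends on the dimension, the number of agents, or the spread of the facilities. For $\beta=1$ we obtain distortion $\sqrt2+\eps$. The constant $\sqrt2$ cannot be improved by top-choice ballots of size $2^{o(d)}$, or by ranked ballots of size at most $d$. We also determine the best deterministic distortion attainable with ballots of dimension-independent size for other objectives: up to $\eps$, it is $2^{|1/p-1/2|}$ for the $\ell_p$ norm of the agents' distances, and $2$ for the class of all monotone norms.
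\end{abstract}

\section{Introduction}

Suppose that a city must decide which clinics to open, and which residents each clinic will serve. It knows the possible sites, but not where the residents would like a clinic to be. It therefore prints a list of sites and asks everyone to mark a favorite, or perhaps to rank the list. The same situation arises when a committee chooses among policies, or when items with known features are matched to people with unknown tastes. In these last two examples the underlying space may have very high dimension.

The price of working with such answers is measured by \emph{distortion}, the worst-case ratio between the cost of the chosen solution and the optimal cost. Anshelevich and Zhu \cite{AZ} treated a large class of these problems at once. Their mechanism moves each agent to its favorite facility and solves the resulting instance, in which all distances are known. A $\beta$-approximate solution of that instance has distortion at most $1+2\beta$. For $\beta=1$ this gives $3$, which no deterministic mechanism can beat even for two facilities on a line.

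That lower bound assumes that the sites on the ballot are exactly the sites that can be opened. But a designer who knows where the facilities are can also describe other points of the space, such as a corner halfway between two sites or a variation on a proposed policy. The agents would still be answering the same kind of question. This leads us to ask:

\medskip
\noindent\emph{How far can the distortion be reduced by adding fictitious sites to the ballot, and how many of them are needed?}
\medskip

We call these sites decoys. In fixed dimension, sufficiently fine grids of decoys bring the distortion close to $1$, but their size is exponential in the dimension. We determine what can be achieved in Euclidean space when the size of the ballot may not depend on the dimension.

\subsection{Our Contributions}

All of our upper bounds assume that agents and facilities lie in Euclidean space, and that agents answer sincerely. Every agent receives the same ballot. Apart from accuracy parameters, the ballot depends only on the facility positions, so it can be printed before the constraints of the problem are known.

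Our main result is a black-box reduction for total distance plus facility costs. It turns a $\beta$-approximation algorithm into a mechanism with distortion $(1+\eps)\sqrt{1+\beta^2}$ (Theorem~\ref{thm:main}). With rankings, it uses $O(\frac m\eps\log\frac1\eps)$ decoys. With top choices and fixed $\beta$, it uses $m^{O(1)}\log\frac1\eps$ decoys, where the exponent does not depend on $\eps$. The exponent in our proof is far too large for practical use. Some gap between the two formats is unavoidable, since top-choice ballots need $\binom m3$ entries to guarantee distortion below $1.53$ for matching with a deterministic mechanism (Theorem~\ref{thm:size}). Table~\ref{tab} lists some consequences.

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Ratio $\beta$ used & Reduction of \cite{AZ} & With decoys\\ \hline
Total-cost social choice & $1$ & $3$ & $\sqrt2$ (tight)\\ \hline
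Minimum weight matching & $1$ & $3$ & $\sqrt2$ (tight)\\ \hline
Egalitarian matching & $1$ & $3$ & $\sqrt2$ (tight)\\ \hline
Uncapacitated facility location & $1.488$ \cite{Li} & $3.976$ & $1.793$\\ \hline
$k$-median & $2$ \cite{CGLSS} & $5$ & $\sqrt5$\\ \hline
$k$-center & $1+\sqrt3$ \cite{NSS} & $5$ & $2.91$\\ \hline
\end{tabular}
\caption{Distortion in Euclidean space, with additive $\eps$ terms omitted. ``Tight'' refers to deterministic mechanisms whose ballot size is independent of the dimension. The bounds from \cite{AZ} hold in every metric space. For $k$-center they use $\beta=2$, which is available because their projected agents lie on facilities.}
\label{tab}
\end{table}

The same mechanism handles other objectives. With an exact solver, it has distortion $2^{|1/p-1/2|}+\eps$ for the $\ell_p$ norm of the distances, and $2+\eps$ for any monotone norm. Here our top-choice ballots have size $m^{O(\eps^{-2}\log(1/\eps))}$, or $m^{O(\eps^{-2})}$ in high dimension. For $p=2$ the distortion is $1+\eps$, and an exponent of order $\eps^{-2}$ is necessary.

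The Appendix shows that all of these distortion constants are optimal for deterministic mechanisms, unless the ballot has $2^{\Omega(d)}$ entries (top choices) or more than $d$ entries (rankings). It also shows that some geometric assumption is needed. In $\R^d$ with the maximum norm, fewer than $2^{d-1}$ decoys do not help deterministic top-choice mechanisms at all.

The idea behind the upper bounds is that we need not locate an agent. It is enough to learn, approximately, its projection onto each line through two facilities. These projections determine its squared distances to the facilities up to one additive constant, and this one unknown accounts for the factor $\sqrt2$. The main difficulty is to read all the projections from the name of a \emph{single nearest} decoy. Adding decoys does not refine a Voronoi diagram, so a decoy meant for one direction or scale can capture agents about whom we needed to learn something else. Our decoys are the endpoints of short walks. They are arranged so that, whenever a decoy misrepresents an agent in a relevant direction, another decoy is closer to that agent.

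\subsection{Discussion and Related Work}

Distortion was introduced in \cite{PR}, and its metric version in \cite{ABP}. For choosing a single winner, deterministic distortion $3$ can be attained from rankings alone \cite{GHS}. Known candidate positions are studied in \cite{FFG,CLW}, where the ballot consists of the real candidates. The closest work to ours is \cite{AZ}. We take from it both the assignment framework and the plan of solving an instance with projected agents. Recent papers study facility assignment under partial information \cite{GKRSV} and with group-fair objectives \cite{V}. We are not aware of earlier work on the distortion attainable by adding fictitious facilities.

Another way to get below $3$ is to ask agents about the intensity of their preferences, through preference strengths \cite{AAZ} or threshold approvals \cite{AFJV}. The constant $\sqrt2$ appears in \cite{AAZ} for two candidates, when agents report exact ratios of distances. Those results hold in general metrics, but require quantitative judgments. Our agents only compare distances. Locating a Euclidean ideal point from comparisons has also been studied \cite{MD}, and there the number of comparisons grows with the dimension.

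Several of our tools have familiar sources. Nets placed at the relevant scales are used for approximate Voronoi diagrams \cite{HP}, and our low-dimensional ballot is a routine use of that idea. The nested nets in our ranked ballot come from the farthest-first traversal \cite{Gon}. It is known that $O(\eps^{-2}\log m)$ bits per vector suffice to approximate inner products among $m$ unit vectors \cite{AK}, which suggests ballots of size $m^{O(\eps^{-2})}$. There, however, the encoding can be arbitrary, whereas ours must be a nearest-point map that works at all scales. Our walks resemble the perceptron argument \cite{Nov}, in which every corrective step also makes progress in one fixed direction.

\section{Model and Notation: Ballots with Decoys}

There are $n$ agents at unknown positions $v_1,\dots,v_n\in\R^d$, and a known set $\F\subset\R^d$ of $m\ge2$ facility positions. Several facilities may share a position. We write $\|\cdot\|$ for the Euclidean norm, and
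\[
\rho(v)=\min_{X\in\F}\|v-X\|
\]
for the distance from $v$ to the nearest facility. A \emph{facility distance} is a number $\|X-Y\|$ with $X\ne Y$ in $\F$. Throughout, $0<\eps\le\frac12$.

\paragraph{Assignments and costs.} As in \cite{AZ}, a problem specifies an arbitrary nonempty set of valid assignments $x$ of agents to facilities, and a facility cost $c_f(x)$. Neither depends on the agents' positions. We assume $c_f\ge0$. The cost of $x$ is
\[
c(x)=c_f(x)+c_d\big(\|v_1-x(1)\|,\dots,\|v_n-x(n)\|\big),
\]
where $c_d$ is a monotone norm. We call this a \emph{norm cost}. It is a \emph{total cost} if $c_d$ is the sum, and an \emph{$\ell_p$ cost} if $c_d$ is the $\ell_p$ norm and $c_f=0$. Social choice is the problem in which all agents must be assigned to the same facility. An \emph{omniscient $\beta$-approximation} is an algorithm which, given any agent positions in $\R^d$, returns a valid assignment of cost at most $\beta$ times the optimum.

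\paragraph{Ballots.} A \emph{ballot} is a finite set $\B$ with $\F\subseteq\B\subset\R^d$. The points of $\B\setminus\F$ are \emph{decoys}, and no agent can be assigned to them. A \emph{favorite} of $v$ is a point of $\B$ nearest to $v$. On a \emph{top-choice ballot} each agent reports a favorite. On a \emph{ranked ballot} it orders $\B$ by distance. Ties are broken arbitrarily. The \emph{cell} of a report is the set of positions from which that report can be made. It is a closed convex polyhedron.

A mechanism chooses the ballot, receives the reports, and outputs a valid assignment. It has \emph{distortion} at most $D$ if the cost of its output is at most $D$ times the optimum, for all positions consistent with the reports. For randomized mechanisms we use the expected cost.

We will often use the following facts. If $b$ is a favorite of $v$, then
\begin{equation}\label{eq:fav}
\|v-b\|\le\rho(v),\qquad \rho(b)\le2\rho(v),
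\end{equation}
because $\F\subseteq\B$. Expanding $\|v-b\|^2\le\|v-b-\Delta\|^2$ also gives
\begin{equation}\label{eq:step}
2\ip{v-b}{\Delta}\le\|\Delta\|^2\qquad\text{whenever } b+\Delta\in\B .
\end{equation}

\section{Distortion of Facility Assignment with Accurate Ballots}

In this section we identify the property of a ballot that leads to small distortion. Ballots with this property are constructed in Section~\ref{sec:ballots}.

\begin{definition}
A ballot is \emph{$(\eta,\delta)$-accurate} if the following holds whenever $v,w$ lie in a common cell and $\rho(w)\le\rho(v)$. There is a facility $X$ nearest to $w$ such that, for every $Y\in\F$,
\[
|\ip{v-w}{X-Y}|\le\eta\,\rho(w)\,\|X-Y\|+\delta\,\|v-Y\|^2 .
\]
\end{definition}

We keep two error terms because they have different prices. For top choices, $\eta$ will govern the exponent of the ballot size, while $\delta$ will contribute only a logarithmic factor.

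\begin{algorithm}[htb]
\caption{Assignment from a ballot with decoys.}\label{alg}
\KwIn{The facilities, the ballot, the reports, and an omniscient $\beta$-approximation.}
\KwOut{A valid assignment.}
For each agent $i$, choose a point $w_i$ minimizing $\rho$ over the cell of its report\;
Run the omniscient algorithm on the \emph{projected agents} $w_1,\dots,w_n$, and return its assignment\;
\end{algorithm}

On a top-choice ballot without decoys, $w_i$ is the reported facility, and Algorithm~\ref{alg} is the mechanism of \cite{AZ}. In general, $w_i$ is found by projecting each facility onto the cell, which takes $m$ convex quadratic programs. We work with exact real numbers and do not discuss bit complexity.

The next lemma says that an agent behaves almost as if it stood at some height $h$ above its projected agent, in a direction perpendicular to all the facilities.

\begin{lemma}\label{lem:pyth}
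Suppose the ballot is $(\eta,\delta)$-accurate. Let $v$ be an agent, $w$ its projected agent, and $r=\rho(w)$. There is $h\ge0$ such that for every $Y\in\F$, the distances $a=\|v-Y\|$ and $\lambda=\|w-Y\|$ satisfy
\[
|a^2-(\lambda^2+h^2)|\le4\eta r\lambda+2\delta a^2 .
\]
\end{lemma}

\begin{proof}
By the choice of $w$ we have $r\le\rho(v)$. Take $X$ from the definition of accuracy. Since $\|v-X\|\ge\rho(v)\ge r$, we may define $h$ by $h^2=\|v-X\|^2-\|w-X\|^2$. Then $a^2-\lambda^2-h^2=2\ip{v-w}{X-Y}$. The claim follows from accuracy and $\|X-Y\|\le r+\lambda\le2\lambda$.
\end{proof}

\subsection{Distortion of Total Cost}

For total cost, $\eta$ need not tend to zero. The error it causes is proportional to $r$, and the main inequality below has slack which is also proportional to $r$.

\begin{theorem}\label{thm:sum}
Let $\gamma=\sqrt{1+\beta^2}$. If the ballot is $\big(\frac1{12\gamma^2},\frac\eps4\big)$-accurate, then Algorithm~\ref{alg} has distortion at most $(1+\eps)\gamma$ for every total cost.
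\end{theorem}

\begin{proof}
Put $\eta=1/(12\gamma^2)$. Fix an agent and a facility $Y$, use the notation of Lemma~\ref{lem:pyth}, and let $g=\sqrt{\lambda^2+h^2}$. Since $r\le\lambda\le g$, the lemma gives
\begin{equation}\label{eq:ag}
\begin{aligned}
(1-\tfrac\eps2)a^2&\le g^2+4\eta rg\le(g+2\eta r)^2,\\
(1+\tfrac\eps2)a^2&\ge g^2-4\eta rg\ge(g-4\eta r)^2 .
\end{aligned}
\end{equation}
Let $\mu=\lambda-r$ and $\nu=\sqrt{r^2+h^2}-r$. Both are nonnegative, and
\[
g^2=\mu^2+\nu^2+2r(\mu+\nu)+r^2 .
\]
As $\sqrt{\mu^2+\nu^2}\le\mu+\nu$, it follows that
\[
r+\sqrt{\mu^2+\nu^2}\;\le\; g\;\le\; r+\mu+\nu=\lambda+\nu .
\]
The left inequality and Cauchy--Schwarz give
\[
\gamma g\ge\gamma r+\beta\mu+\nu=\beta\lambda+\nu+(\gamma-\beta)r .
\]
Moreover $\gamma-\beta=\frac1{\gamma+\beta}\ge\frac1{2\gamma}=6\gamma\eta\ge2\eta+4\gamma\eta$. Define $\tau=\nu+2\eta r$, which depends on the agent but not on $Y$. We have shown that $g+2\eta r\le\lambda+\tau$ and $\beta\lambda+\tau\le\gamma(g-4\eta r)$. By \eqref{eq:ag},
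\begin{equation}\label{eq:two}
\sqrt{1-\eps/2}\;a\le\lambda+\tau,\qquad
\beta\lambda+\tau\le\gamma\sqrt{1+\eps/2}\;a .
\end{equation}

Now let $x$ be the output and $x^*$ an optimal assignment for the true positions. We apply the first part of \eqref{eq:two}, then the guarantee of the omniscient algorithm, and then the second part of \eqref{eq:two}:
\begin{align*}
\sqrt{1-\eps/2}\;c(x)&\le c_f(x)+\sum_i\|w_i-x(i)\|+\sum_i\tau_i\\
&\le\beta c_f(x^*)+\sum_i\big(\beta\|w_i-x^*(i)\|+\tau_i\big)\\
&\le\gamma\sqrt{1+\eps/2}\;c(x^*).
\end{align*}
Finally, $(1+\eps/2)/(1-\eps/2)\le(1+\eps)^2$.
\end{proof}

\subsection{Distortion of Other Norms}

For $p\in[1,\infty]$, define $q\in[2,\infty]$ by $1/q=|1/p-1/2|$, and let $\Gamma_p(\beta)=\|(1,\beta)\|_q$. Thus
\[
\Gamma_1(\beta)=\Gamma_\infty(\beta)=\sqrt{1+\beta^2},\qquad \Gamma_2(\beta)=\beta,\qquad \Gamma_p(1)=2^{|1/p-1/2|}.
\]

\begin{theorem}\label{thm:norm}
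If the ballot is $(\frac\eps{12},\frac\eps6)$-accurate, then Algorithm~\ref{alg} has distortion at most $(1+\eps)\Gamma_p(\beta)$ for the $\ell_p$ cost, and at most $(1+\eps)(1+\beta)$ for every norm cost.
\end{theorem}

\begin{proof}
With $g=\sqrt{\lambda^2+h^2}$ as before, Lemma~\ref{lem:pyth} gives $|a^2-g^2|\le\frac\eps3(a^2+g^2)$. Hence $a$ and $g$ are within a factor $\sqrt{1+\eps}$ of each other. We may therefore replace every true distance $a$ by $g$, losing a factor of at most $1+\eps$ in the distortion.

From now on $h,\lambda,g\in\R^n$ denote the vectors of these quantities under the output $x$, and $\lambda^*,g^*$ denote those under an optimal assignment $x^*$. The vector $h$ is the same for both. We write $(h,\lambda)\in\R^{2n}$ for concatenation.

For the $\ell_p$ cost we know that $\|\lambda\|_p\le\beta\|\lambda^*\|_p$. If $p\le2$, then
\[
\|g\|_p\le\|(h,\lambda)\|_p\le\|(h,\beta\lambda^*)\|_p\le\Gamma_p(\beta)\|g^*\|_p .
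\]
The last step is H\"older's inequality with $\frac1p=\frac1q+\frac12$, applied to the two coordinates of each agent. If $p\ge2$, we begin with H\"older's inequality for $\frac12=\frac1q+\frac1p$:
\[
\|g\|_p\le\Gamma_p(\beta)\|(h,\lambda/\beta)\|_p\le\Gamma_p(\beta)\|(h,\lambda^*)\|_p\le\Gamma_p(\beta)\|g^*\|_p .
\]
For a norm cost, note that $g\le h+\lambda$, $h\le g^*$ and $\lambda^*\le g^*$ in every coordinate. Thus
\[
c_f(x)+c_d(g)\le c_d(h)+\beta\big(c_f(x^*)+c_d(\lambda^*)\big)\le(1+\beta)\big(c_f(x^*)+c_d(g^*)\big).\qedhere
\]
\end{proof}

\section{Constructing Accurate Ballots}\label{sec:ballots}

\subsection{Top-Choice Ballots}

Fix $\alpha,\theta\in(0,\frac12]$. We will construct a ballot such that, for every $v\in\R^d$, every favorite $b$ of $v$, and all distinct $X,Y\in\F$,
\begin{equation}\label{eq:goal}
|\ip{v-b}{X-Y}|\le14\alpha\,\rho(b)\,\ell+18\theta M^2 .
\end{equation}
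Here and throughout this subsection, $\ell=\|X-Y\|$ and $M=\max\{\|v-X\|,\|v-Y\|\}$. Note that $\ell\le2M$ and $\|v-b\|\le\rho(v)\le M$.

We use the following standard bound on spherical caps.

\begin{lemma}[Lemma 2.2 in \cite{Ball}]\label{lem:cap}
If $u\in\R^d$ is a unit vector, $z$ is a uniformly random unit vector, and $0\le\zeta<1$, then $\Pr[\,|\ip zu|>\zeta\,]\le2e^{-d\zeta^2/2}$.
\end{lemma}

\paragraph{The walk ballot.} Suppose first that $d\ge1600\,\alpha^{-2}\ln m$. Let
\[
U=\Big\{\tfrac{X-Y}{\|X-Y\|}:X,Y\in\F,\ X\neq Y\Big\}.
\]
This set is closed under negation. By Lemma~\ref{lem:cap} and a union bound over the $\binom m2$ pairs, there is a unit vector $z$ with $|\ip zu|\le\alpha/20$ for all $u\in U$.

Let $L=\lceil\alpha^{-2}\rceil$, and let $H_j=(1+\alpha^2)^j$ for $j\in\mathbb Z$. The decoys of \emph{level} $j$ are
\[
\B_j=\Big\{Z+\alpha\sum_{i=j-L+1}^{j}H_iu_i+\sigma H_jz\;:\;Z\in\F,\ u_i\in U,\ \sigma\in\{-1,1\}\Big\}.
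\]
In words, we start at a facility $Z$, called the \emph{anchor}, take $L$ steps of slowly growing length, and then move up or down by $H_j$. Bernoulli's inequality gives
\begin{equation}\label{eq:half}
H_{j-L+1}\le H_{j+1}/2 .
\end{equation}
The total length of the $L$ steps is $T_j=(H_{j+1}-H_{j-L+1})/\alpha$, and so
\begin{equation}\label{eq:T}
H_j\le T_j\le2H_j/\alpha .
\end{equation}
In particular, a decoy of level $j$ is within $2T_j$ of its anchor.

Call level $j$ \emph{active} if some facility distance $\ell$ satisfies both $T_j\ge\theta^2\ell/2$ and $H_j\le2\ell/\theta$. The \emph{walk ballot} consists of $\F$ and all active levels. By \eqref{eq:T}, each facility distance activates $O(\alpha^{-2}\log\frac1{\alpha\theta})$ levels. Each level has at most $2m^{2L+1}$ points. The ballot therefore has size $m^{O(\alpha^{-2})}\log\frac1\theta$.

The purpose of the vertical move is to keep decoys with long steps away from all facilities, even when the steps cancel.

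\begin{lemma}\label{lem:height}
Every $b\in\B_j$ satisfies $H_j\le2\rho(b)$.
\end{lemma}

\begin{proof}
Let $Z$ be the anchor of $b$, and let $W$ be any facility. Then $\|Z-W\|\le\|b-W\|+2T_j$. The vector $Z-W$ and all the steps are multiples of vectors in $U$, so
\[
\|b-W\|\ge|\ip{b-W}{z}|\ge H_j-\tfrac\alpha{20}\big(T_j+\|Z-W\|\big)\ge H_j-\tfrac{3\alpha}{20}T_j-\tfrac\alpha{20}\|b-W\| .
\]
By \eqref{eq:T} we get $(1+\frac\alpha{20})\|b-W\|\ge0.7H_j$, and hence $\|b-W\|\ge H_j/2$.
\end{proof}

The next lemma is the heart of the construction. We extend the walk by one step in the direction of largest error, and delete its oldest step. The deleted step is at most half as long as the new one, so it can undo at most half of the gain.

\begin{lemma}\label{lem:walk}
Suppose levels $j$ and $j+1$ are active, and $b\in\B_j$ is a favorite of $v$. Then $|\ip{v-b}{u}|\le7\alpha H_j$ for every $u\in U$.
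\end{lemma}

\begin{proof}
Let $y=v-b$, and let $u_{j-L+1},\dots,u_j$ and $\sigma$ describe $b$. Changing the sign $\sigma$ gives another point of the ballot. Applying \eqref{eq:step} with $\Delta=-2\sigma H_jz$, we obtain
\[
\ip{y}{\sigma z}\ge-H_j .
\]
Let $\kappa=\max_{u\in U}|\ip yu|$, and choose $u^*\in U$ with $\ip y{u^*}=\kappa$. Now take
\[
\Delta=\alpha H_{j+1}u^*-\alpha H_{j-L+1}u_{j-L+1}+\alpha^2H_j\,\sigma z .
\]
Since $H_{j+1}=H_j+\alpha^2H_j$, the point $b+\Delta$ lies in $\B_{j+1}$. By \eqref{eq:half},
\[
\ip y\Delta\ge\tfrac12\alpha H_{j+1}\kappa-\alpha^2H_j^2,\qquad
\|\Delta\|\le\big(1+\tfrac12+\alpha\big)\alpha H_{j+1}\le2\alpha H_{j+1}.
\]
Thus \eqref{eq:step} gives $\alpha H_{j+1}\kappa\le4\alpha^2H_{j+1}^2+2\alpha^2H_j^2$. As $H_j\le H_{j+1}\le\frac54H_j$, we conclude that $\kappa\le7\alpha H_j$.
\end{proof}

\begin{lemma}\label{lem:high}
The walk ballot satisfies \eqref{eq:goal}.
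\end{lemma}

\begin{proof}
Let $y=v-b$. If $b$ is a decoy, fix an active level $j$ containing it. At least one of the following cases applies.

\textbf{Case 1.} \emph{$b$ is a decoy and $H_j\ge\ell/\theta$.} By Lemma~\ref{lem:height} and \eqref{eq:fav}, $H_j\le4M$. Hence $|\ip y{X-Y}|\le M\ell\le M\theta H_j\le4\theta M^2$.

\textbf{Case 2.} \emph{$b$ is a decoy, $H_j<\ell/\theta$, and $T_j\ge\theta^2\ell/2$.} Then $\ell$ activates level $j+1$. By Lemmas~\ref{lem:walk} and~\ref{lem:height}, $|\ip y{X-Y}|\le7\alpha H_j\ell\le14\alpha\rho(b)\ell$.

\textbf{Case 3.} \emph{$b$ is a facility, or $b$ is a decoy with $T_j<\theta^2\ell/2$.} Then there is a facility $Z$ for which $e=Z-b$ has length at most $\theta^2\ell$. Choose $k$ with $\theta\ell\le T_k\le2\theta\ell$, which is possible since consecutive values of $T_k$ have ratio $1+\alpha^2$. Level $k$ is active by \eqref{eq:T}, and $\|e\|\le\theta T_k$.

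Let $u$ be whichever of $\pm(X-Y)/\ell$ has $\ip yu\ge0$. Both points $Z+T_ku\pm H_kz$ belong to $\B_k$. Averaging \eqref{eq:step} over these two points gives
\[
2\ip{y}{e+T_ku}\le\|e+T_ku\|^2+H_k^2\le4T_k^2 .
\]
Therefore $\ip yu\le\theta\|y\|+2T_k\le\theta M+4\theta\ell\le9\theta M$. Multiplying by $\ell\le2M$ gives $|\ip y{X-Y}|\le18\theta M^2$.
\end{proof}

\paragraph{The net ballot.} In low dimension the vector $z$ may not exist, but ordinary nets are then small enough. Call an integer power of two $R$ \emph{relevant} if $\theta\ell\le R\le2\ell/\theta$ for some facility distance $\ell$. For each facility and each relevant $R$, take an $(\alpha R/2)$-net of the ball of radius $R$ around that facility. By the usual volume argument, $(5/\alpha)^d$ points suffice for each net. The \emph{net ballot} consists of $\F$ and these nets, and has size $O(m^3(5/\alpha)^d\log\frac1\theta)$.

\begin{lemma}\label{lem:low}
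On the net ballot, if $\theta\ell\le\rho(v)\le\ell/\theta$ for some facility distance $\ell$, then every favorite $b$ of $v$ has $\|v-b\|\le\alpha\rho(v)$. Moreover, the net ballot satisfies \eqref{eq:goal}.
\end{lemma}

\begin{proof}
For the first claim, the power of two $R\in[\rho(v),2\rho(v))$ is relevant. So some net point is within $\alpha R/2\le\alpha\rho(v)$ of $v$.

Now fix $X,Y$. If $\theta\ell\le\rho(v)\le\ell/\theta$, then the first claim gives $\rho(b)\ge\rho(v)/2$, and thus $|\ip{v-b}{X-Y}|\le2\alpha\rho(b)\ell$. Otherwise one of $\rho(v)$ and $\ell$ is less than $\theta$ times the other. Both are at most $2M$, so $|\ip{v-b}{X-Y}|\le\rho(v)\ell\le4\theta M^2$.
\end{proof}

\begin{theorem}\label{thm:top}
For every $\F\subset\R^d$ of size $m$ and all $\eta,\delta\in(0,\frac12]$, there is an $(\eta,\delta)$-accurate top-choice ballot of size $m^{O(\eta^{-2}\log(1/\eta))}\log\frac1\delta$. If $d\ge C\eta^{-2}\ln m$ for a suitable absolute constant $C$, then size $m^{O(\eta^{-2})}\log\frac1\delta$ suffices.
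\end{theorem}

\begin{proof}
Set $\alpha=\eta/56$ and $\theta=\delta/324$. Use the walk ballot if $d\ge1600\alpha^{-2}\ln m$, and the net ballot otherwise. In the second case $(5/\alpha)^d=m^{O(\alpha^{-2}\log(1/\alpha))}$. So the size is as claimed, and \eqref{eq:goal} holds in both cases.

Let $v,w$ have a common favorite $b$, with $\rho(w)\le\rho(v)$. Let $X$ be a facility nearest to $w$, let $Y\neq X$ be a facility, and put $a=\|v-Y\|$. Then $\|w-X\|\le\rho(v)\le a$, and $\|v-w\|\le2a$ by \eqref{eq:fav}. Hence both $v$ and $w$ are within $3a$ of both $X$ and $Y$. Also $\rho(b)\le2\rho(w)$. Adding \eqref{eq:goal} for $v$ and for $w$ gives
\[
|\ip{v-w}{X-Y}|\le56\alpha\,\rho(w)\|X-Y\|+324\,\theta a^2 .\qedhere
\]
\end{proof}

\subsection{Ranked Ballots}

With rankings, a linear number of decoys is enough. We place evenly spaced decoys along a line passing near the agent's nearest facility, and use them as a ruler. The position of any other facility among the marks of this ruler, in the agent's ranking, tells us what we need to know about it.

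\begin{theorem}\label{thm:rank}
For every $\F\subset\R^d$ of size $m$ and every $\delta\in(0,\frac12]$, there is a $(0,\delta)$-accurate ranked ballot of size $O(\frac m\delta\log\frac1\delta)$.
\end{theorem}

\begin{proof}
Let $\theta=\delta/6$, $K=\lceil\log_2(24/\theta)\rceil$ and $I=\lceil48/\theta\rceil$. Fix any unit vector $z$.

\emph{Construction.} Order the facilities so that each one is as far as possible from the set of its predecessors. Call this distance its radius, and give the first facility radius $\infty$. For $j\in\mathbb Z$, let $\N_j$ be the set of facilities with radius greater than $2^j$. These sets are nested, the points of $\N_j$ are more than $2^j$ apart, and every facility is within $2^j$ of $\N_j$.

Call $P\in\N_j$ \emph{busy at $j$} if another point of $\N_j$, its witness, is within $2^{j+K}$ of $P$. Whenever $P$ is busy at $j$, add to the ballot the ruler $\{P+i2^jz:i\in\mathbb Z,\ |i|\le I\}$.

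\emph{Size.} The points of $\N_{j+K+1}$ are more than $2\cdot2^{j+K}$ apart. So those which are busy at $j$ have distinct witnesses, all lying in $\N_j\setminus\N_{j+K+1}$. Hence at most $2|\N_j\setminus\N_{j+K+1}|$ points are busy at $j$. Each facility belongs to $\N_j\setminus\N_{j+K+1}$ for at most $K+1$ values of $j$. There are thus at most $2m(K+1)$ rulers, each with $2I+1$ points.

\emph{Accuracy.} Let $v,w$ be consistent with the same ranking, with $\rho(w)\le\rho(v)$. Let $X$ be the highest-ranked facility, which is nearest to both. Fix $Y\in\F$, and put $a=\|v-Y\|$ and $\ell=\|X-Y\|$. Both $v$ and $w$ are within $a$ of $X$. Therefore $\|v-w\|\le2a$, $\ell\le2a$, and $\|w-Y\|\le3a$. If $\ell\le\theta a$, then $|\ip{v-w}{X-Y}|\le2\theta a^2$ and we are done.

Otherwise, choose $s=2^j$ with $\theta a/8<s\le\theta a/4$. Take $P,Q\in\N_j$ within $s$ of $X$ and $Y$ respectively. They are distinct because $\ell>4s$, and $\|P-Q\|\le3a\le2^Ks$. So $P$ is busy at $j$, and the points $P_i=P+isz$ with $|i|\le I$ are on the ballot. Note that $6a<Is\le13a$.

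Both $v$ and $w$ are within $2a$ of $P$, so their projections onto the line of the ruler fall inside the ruler. Both projections are then within $s/2$ of the highest-ranked point of the ruler. Consequently
\begin{equation}\label{eq:ruler}
|\ip{v-w}{z}|\le s .
\end{equation}

We claim that some index $i$ satisfies $\big|\|y-Y\|-\|y-P_i\|\big|\le s$ for both $y=v$ and $y=w$. If $Y$ is ranked above $P_0$, then
\[
\|y-Y\|\le\|y-P_0\|\le\|y-X\|+s\le\|y-Y\|+s,
\]
so $i=0$ works. Suppose not. The point $P_I$ is more than $4a$ from $v$, so it is ranked below $Y$. Thus for some $i\ge0$ the point $P_{i+1}$ is ranked below $Y$ while $P_i$ is not. Then
\[
\|y-P_i\|\le\|y-Y\|\le\|y-P_{i+1}\|\le\|y-P_i\|+s,
\]
which proves the claim.

For this $i$ and both choices of $y$, we have $\big|\|y-Y\|^2-\|y-P_i\|^2\big|\le s(6a+s)\le7as$. Subtracting the expression for $w$ from the one for $v$ gives $|\ip{v-w}{P_i-Y}|\le7as$. Finally, write $X-Y=(X-P)+(P-P_i)+(P_i-Y)$ and use \eqref{eq:ruler} for the middle term:
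\[
|\ip{v-w}{X-Y}|\le2as+13as+7as\le6\theta a^2=\delta a^2 .\qedhere
\]
\end{proof}

\subsection{The Resulting Mechanisms}

\begin{theorem}\label{thm:main}
Fix $\beta\ge1$. For every set of $m$ facility positions in Euclidean space of any dimension, there are ballots of the following sizes on which Algorithm~\ref{alg}, run with any omniscient $\beta$-approximation, has the stated distortion.
\begin{enumerate}
\item For every total cost, distortion at most $(1+\eps)\sqrt{1+\beta^2}$, with a top-choice ballot of size $m^{O(1)}\log\frac1\eps$. The exponent depends only on $\beta$.
\item For every $\ell_p$ cost, distortion at most $(1+\eps)\Gamma_p(\beta)$, and for every norm cost, distortion at most $(1+\eps)(1+\beta)$, with a top-choice ballot of size $m^{O(\eps^{-2}\log(1/\eps))}$. The size improves to $m^{O(\eps^{-2})}$ if $d\ge C'\eps^{-2}\ln m$, for an absolute constant $C'$.
\item All of these distortion bounds, with a ranked ballot of size $O(\frac m\eps\log\frac1\eps)$.
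\end{enumerate}
\end{theorem}

\begin{proof}
Use the ballots of Theorems~\ref{thm:top} and~\ref{thm:rank}, with the parameters required by Theorems~\ref{thm:sum} and~\ref{thm:norm}.
\end{proof}

\begin{corollary}
In Euclidean space, each bound in the last column of Table~\ref{tab} is achieved up to any fixed additive $\eps$, with a top-choice ballot of size polynomial in $m$ or a ranked ballot of size linear in $m$. Each mechanism makes one call to a polynomial-time omniscient algorithm.
\end{corollary}

\begin{proof}
Social choice and the two matching problems can be solved exactly. Uncapacitated metric facility location has a $1.488$-approximation \cite{Li}, and metric $k$-median has a $(2+\eps)$-approximation \cite{CGLSS}. For $k$-center, the projected agents need not lie on facilities, so the projected problem is Euclidean $k$-supplier. This has a $(1+\sqrt3)$-approximation \cite{NSS}. Apply Theorem~\ref{thm:main}, with $p=\infty$ for egalitarian matching and $k$-center, and rescale $\eps$.
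\end{proof}

\section{Conclusion}

Knowing the facility positions helps a designer to choose the questions, as well as to interpret the answers. In Euclidean space, one favorite per agent, from a ballot whose size does not depend on the dimension, gives total-cost distortion arbitrarily close to $\sqrt2$. No such ballot does better in all dimensions.

Several questions remain. What is the smallest exponent of $m$ for which top-choice ballots give total-cost distortion $\sqrt2+\eps$? We have shown that it is at least $3$ and bounded independently of $\eps$. What are the best constants when the underlying space is $\ell_1$ or another normed space? Finally, we assumed sincere reports. It would be interesting to know how much of the gain survives when agents are strategic and know which sites are decoys.

\appendix
\section{Lower Bounds and the Role of the Dimension}

In the lower bounds below, the mechanism may know the problem before it chooses the ballot. We first show that the constants of Theorem~\ref{thm:main} are optimal for $\beta=1$.

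\begin{theorem}\label{thm:lower}
Let $\F=\{X,Y\}\subset\R^d$ with $\|X-Y\|=1$. Suppose either that $\B$ is a top-choice ballot with $|\B|<\frac14e^{d\zeta^2/2}$, where $0<\zeta\le\frac1{10}$, or that $\B$ is a ranked ballot with $|\B|\le d$, in which case put $\zeta=0$.
\begin{enumerate}
\item For social choice and for perfect matching with $\ell_p$ cost, every deterministic mechanism has distortion at least $2^{|1/p-1/2|}-O(\zeta)$.
\item There is a problem with a norm cost for which every deterministic mechanism has distortion at least $2-O(\zeta)$.
\item For total cost, with $c_f=0$ and capacities $n-1$ at $X$ and $1$ at $Y$, every randomized mechanism has distortion at least $\sqrt2-O(1/n+n\zeta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first find, for each $Z\in\{X,Y\}$, a report whose cell contains two very different positions.

For top choices, Lemma~\ref{lem:cap} and a union bound give a unit vector $z$ with $|\ip z{b-Z}|\le\zeta\|b-Z\|$ for all $b\in\B$ and both choices of $Z$. Let $b_Z$ be a favorite of $Z+z$. From $\|Z+z-b_Z\|\le1$ we get $\|b_Z-Z\|^2\le2\ip z{b_Z-Z}$, and so $\|b_Z-Z\|\le2\zeta$. The report $b_Z$ can be made from the \emph{low} position $b_Z$ and from the \emph{high} position $Z+z$.

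For rankings, take a unit vector $z$ perpendicular to the affine hull of $\B$. Moving from the low position $Z$ to the high position $Z+z$ adds $1$ to the squared distance to every point of $\B$. So the two positions admit the same ranking.

In either case, say that an agent making this report has type $Z$. Up to an error of $2\zeta$, its distances to $Z$ and to the other facility are $0$ and $1$ if it is low, and $1$ and $\sqrt2$ if it is high. In parts 1 and 2 we omit these errors, which change the ratios by $O(\zeta)$.

\emph{Part 1.} For social choice, take one agent of each type. For matching, take two agents of type $X$. In both problems there are two valid assignments. In the chosen one, some agent $i$ receives the facility of its type and the other agent $j$ does not. In the alternative these roles are reversed. If $i$ is high and $j$ is low, the chosen distances are $(1,1)$ and the alternative gives $(\sqrt2,0)$. The ratio is $2^{1/p-1/2}$. If $i$ is low and $j$ is high, the chosen distances are $(0,\sqrt2)$ and the alternative gives $(1,1)$. The ratio is $2^{1/2-1/p}$.

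\emph{Part 2.} Agents $1,3,4$ have type $X$, and agent $2$ has type $Y$. Agents $1$ and $2$ must share a facility, and agents $3$ and $4$ must be assigned to $X$. Let $c_f=0$ and $c_d(s)=\max\{|s_2|+|s_3|,\,|s_1|+|s_4|\}$. If agents $1,2$ are sent to $X$, let agent $3$ be the only high agent. If they are sent to $Y$, let agent $4$ be the only high agent. In each case the chosen assignment costs $2$ and the other one costs $1$.

\emph{Part 3.} Let all agents have type $X$. Some agent is sent to $Y$ with probability at most $1/n$. Make it the only high agent. The expected cost is at least $(1-\frac1n)(2-2\zeta)$, while sending that agent to $Y$ costs at most $\sqrt2+2n\zeta$.
\end{proof}

For total cost and top choices, the exponential threshold in Theorem~\ref{thm:lower} has the right form.

\begin{theorem}
For every $\F\subset\R^d$ of size $m$, there is a top-choice ballot of size $O(m^3(60/\eps)^d\log\frac1\eps)$ on which, given an exact solver, distortion $1+\eps$ is achievable for every total cost.
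\end{theorem}

\begin{proof}
Use the net ballot with $\alpha=\theta=\eps/12$. Place each agent at its reported favorite, and minimize the resulting cost $\tilde c$.

Consider an agent $v$ with favorite $b$ and nearest facility $X$, and let $\tau=\|v-X\|-\|b-X\|$. For a facility $Y$, put $a=\|v-Y\|$ and $\ell=\|X-Y\|$. The triangle inequality gives
\[
\big|a-\|b-Y\|-\tau\big|\le2\min\{\ell,\|v-b\|\}.
\]
If $\ell\le\theta\rho(v)$, then $\ell\le\theta a$. If $\rho(v)\le\theta\ell$, then $\|v-b\|\le\theta\ell\le2\theta a$. Otherwise $\|v-b\|\le\theta a$ by Lemma~\ref{lem:low}. So the right side is always at most $4\theta a$.

Summing over agents, $|c(x)-\tilde c(x)-\sum_i\tau_i|\le4\theta c(x)$ for every assignment $x$. A minimizer of $\tilde c$ therefore has distortion at most $(1+4\theta)/(1-4\theta)\le1+\eps$.
\end{proof}

Next we bound the size of top-choice ballots from below in terms of $m$.

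\begin{theorem}\label{thm:size}
Let $2\le t<m\le d$, and let $\F$ consist of the standard basis vectors $e_1,\dots,e_m$. On a top-choice ballot with fewer than $\binom mt$ points, every deterministic mechanism for perfect matching has distortion at least $(1-1/\sqrt t)^{-1/2}$, for every $\ell_p$ cost.
\end{theorem}

\begin{proof}
For each $t$-element set $S\subseteq\{1,\dots,m\}$, let $v_S=t^{-1/2}\sum_{i\in S}e_i$. Its distance to $e_i$ is $a=\sqrt{2-2/\sqrt t}$ if $i\in S$, and $\sqrt2$ otherwise. By the pigeonhole principle, there are $S\neq S'$ such that $v_S$ and $v_{S'}$ have a common favorite. Choose $i\in S\setminus S'$ and $j\in S'\setminus S$.

Place two agents at $v_S$ and $v_{S'}$, both reporting that favorite. Place one further agent on each facility other than $e_i$ and $e_j$. There is a matching in which two agents pay $a$ and the rest pay nothing.

Now consider the two agents that the mechanism matches to $e_i$ and $e_j$. An agent standing on a facility pays $\sqrt2$ at either of them. The positions of the first two agents can be exchanged without changing the reports, so we can arrange that $v_S$ is not matched to $e_i$ and $v_{S'}$ is not matched to $e_j$. Then two agents pay $\sqrt2$, and the distortion is at least $\sqrt2/a$.
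\end{proof}

For $t=3$ the bound exceeds $1.53$. For $\eps\le\frac13$ and $t=\lfloor1/(4\eps^2)\rfloor$ it exceeds $1+\eps$. Together with Theorem~\ref{thm:main}, this shows that for fixed small $\eps$, large $m$ and $d\ge m$, the top-choice ballot size needed in the worst case for deterministic distortion $1+\eps$ under the $\ell_2$ cost is $m^{\Theta(\eps^{-2})}$.

Finally, our results do not extend to all normed spaces.

\begin{theorem}
Suppose that distances in $\R^d$ are measured in the maximum norm, and let $\F=\{-e_1,e_1\}$. On a top-choice ballot with fewer than $2^{d-1}$ decoys, every deterministic social choice mechanism has distortion at least $3$ for the sum of distances.
\end{theorem}

\begin{proof}
The $2^{d-1}$ points $(0,\pm1,\dots,\pm1)$ are at distance $1$ from both facilities and at distance $2$ from one another. Each decoy is at distance less than $1$ from at most one of them. So one of these points, say $v$, has both facilities as favorites.

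Take two agents, one reporting each facility. Place the agent who reported the winner at $v$, and place the other agent on the losing facility. The winner costs $1+2=3$, and the loser costs $1$.
\end{proof}

\end{document}
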